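# A Complexity Dichotomy for Image Deblurring with the Minimax Concave Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax concave penalty (MCP) is used in image restoration as a compromise between the $L_0$ norm and total variation. We determine when the resulting deblurring model can be solved efficiently. Consider periodic $N\times N$ images and a fixed nonnegative rational blur kernel with finitely many, and at least two, nonzero entries. The penalty acts isotropically on the gradient, or on Haar or piecewise linear framelet coefficients. If the product of the fidelity and concavity parameters is at least an explicit Fourier threshold, the model is convex and solvable in polynomial time. For every smaller rational value, we prove that it is NP-hard to find an image within some fixed root mean square distance of a global minimizer. This holds for data with bounded gray levels, and also when an energy error $N^{2-\varepsilon}$ is allowed. For uniform motion blur along a lattice direction and for box blur the threshold is infinite, so no choice of parameters avoids the hardness.

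**Keywords** Nonconvex model · Image deblurring · Minimax concave penalty · Convexity threshold · Inapproximability

## 1 Introduction

In image deblurring one observes

$$f=Au+\text{noise},$$

where $A$ is a known convolution and $u$ is the unknown $N\times N$ image. The total variation (TV) model [13] is convex, but it shrinks large jumps. To reduce this bias, You, Jiao, Lu and Zeng [17] proposed the model

$$\underset{u}{\text{minimize}}\ \ \frac\mu2\|Au-f\|_F^2+\sum_x p_{\alpha,\beta}(|Wu(x)|),\qquad p_{\alpha,\beta}(t)=\int_0^{t}\Big(\alpha-\frac s\beta\Big)_+ds. \tag{1}$$

Here $p_{\alpha,\beta}$ is the MCP of Zhang [18], and $W$ is the gradient or a framelet transform. They proved that a global minimizer exists. They also reported better restorations than TV, at about the same cost, using the alternating direction method of multipliers (ADMM).

One motivation for (1) is that $L_0$ minimization is NP-hard. It is therefore natural to ask whether the minimizer of (1) can be computed. Convergence theorems for nonconvex ADMM, including the recent one in [12], concern stationary points and do not answer this.

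Two lines of work bear on the question. First, a nonconvex penalty gives a convex energy if the fidelity term is curved enough. This idea goes back to Blake and Zisserman [3] and underlies the convex–nonconvex methods [11,14]. Second, least squares problems with concave penalties are NP-hard when the matrix is part of the input [7]. Alexeev and Ward [1] proved this for a truncated quadratic penalty on first differences, which is the closest earlier result known to us. The Potts model is also NP-hard when the data costs at the pixels can be chosen freely [5].

These reductions encode the instance in the operator or in the cost functions. In deblurring both are fixed, and only the observed image varies. We show that, for each fixed blur, the convexity condition is exactly the boundary of tractability, unless P = NP. Past this boundary it is hard even to approximate the restored image. The statement and its assumptions are given in Definition 1 and Theorem 1.

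First, we show that any failure of convexity produces a small data pattern with two optimal restorations on different background levels. The penalty is bounded and $A$ need not have a bounded inverse, so the argument cannot rely on uniform coercivity.

Second, we repeat this pattern over large regions, each of which then has two competing phases. We separate the regions by edges of fixed height, on which MCP is saturated. Neighboring regions interact only through the blur, which favors opposite phases.

Last, we use this interaction to encode the independent set problem. Deriving hardness from phase coexistence follows the spirit of Sly's theorem [15]. The passage between independent sets and planar spin systems is due to Barahona [2], and the amplification of one bit of the solution is in the spirit of [8].

Section 2 states the theorem and constructs the two phases. Section 3 contains the reduction, and Sect. 4 evaluates the threshold in some examples.

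## 2 MCP-Penalized Deblurring Model

### 2.1 Model Settings

Images are real functions on $\mathbb Z_N^2$, so the boundary conditions are periodic, as in [17]. We write $\|\cdot\|$ for the Frobenius norm.

**Definition 1** A *blur* is an operator $Au(x)=\sum_j a(j)u(x+j)$, where $a:\mathbb Z^2\to\mathbb Q_{\ge0}$ is finitely supported, has sum one, and has at least two nonzero entries. A linear transform $W$ is *admissible* if

$$|Wu(x)|^2=\sum_{j,j'\in T}c_{jj'}\big(u(x+j)-u(x+j')\big)^2. \tag{2}$$

Here $T\subset\mathbb Z^2$ is finite and contains $0$ and a basis $t_1,t_2$ of $\mathbb Z^2$. The coefficients satisfy $c_{jj'}\in\mathbb Q_{\ge0}$, and $c_{0j}>0$ for all $j\in T\setminus\{0\}$.

The gradient is admissible with $T=\{0,(1,0),(0,1)\}$. Framelets are discussed in Example 3.

Divide $u$ and $f$ by $\alpha\beta$, and the energy by $\alpha^2\beta$. Then (1) becomes the minimization of

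$$F(u)=\frac\kappa2\|Au-f\|^2+\sum_x p(|Wu(x)|),\qquad \kappa=\mu\beta,\quad p(t)=\frac12-\frac12(1-t)_+^2 .$$

A minimizer exists by [17, Theorem 1], since $\ker W$ consists of the constants and $A\mathbf 1=\mathbf 1$. Define

$$\hat a(\zeta)=\sum_ja(j)e^{\mathrm i\zeta\cdot j},\qquad |\hat W(\zeta)|^2=\sum_{j,j'} c_{jj'}|e^{\mathrm i\zeta\cdot j}-e^{\mathrm i\zeta\cdot j'}|^2,\qquad \kappa_c=\sup_{\zeta}\frac{|\hat W(\zeta)|^2}{|\hat a(\zeta)|^2}.$$

The function $|\hat W|$ vanishes only on $2\pi\mathbb Z^2$, where $\hat a=1$. Hence $\kappa_c=\infty$ exactly when $\hat a$ has a zero.

**Theorem 1** *Fix a blur $A$, an admissible $W$ and a rational $\kappa>0$.*

(i) *If $\kappa\ge\kappa_c$, then $F$ is convex. For rational $f$, an image with $F(u)\le\min F+\varepsilon$ can be computed in time polynomial in the size of $f$ and $\log(1/\varepsilon)$.*

(ii) *If $\kappa<\kappa_c$, there are $K,\delta>0$, depending only on $A,W,\kappa$, such that the following problem is NP-hard under Turing reductions for every fixed $\varepsilon\in(0,1)$. Given $f\in[0,K]^{N\times N}$ with $O(\log N)$ bits per pixel, find $\tilde u$ such that*

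$$\frac1N\|\tilde u-u\|\le\delta\quad\text{for some }u\text{ with }\ F(u)\le\min F+N^{2-\varepsilon}. \tag{3}$$

The energy tolerance in (3) cannot be raised to an arbitrary constant times $N^2$, since $F(0)\le\kappa K^2N^2/2$. Part (i) is the familiar convexity argument, and we give it first.

*Proof (of Theorem 1(i))* The function $\psi(t)=p(t)+t^2/2=t+(t-1)_+^2/2$ is convex and increasing on $[0,\infty)$. Up to an affine term,

$$F(u)=\tfrac12\big(\kappa\|Au\|^2-\|Wu\|^2\big)+\sum_x\psi(|Wu(x)|).$$

The quadratic form is nonnegative by Plancherel's identity, so $F$ is convex. Every minimizer satisfies $\|u\|\le2\|f\|/\min|\hat a|$, and $F$ can be evaluated to any precision in polynomial time. The ellipsoid method minimizes such a function over a ball in the stated time [10]. □

From now on $\kappa<\kappa_c$. The matrix with rows $(1,q)$ and $(1,q+1)$, $q\in\mathbb Z$, permutes $\mathbb Z_N^2$ and preserves Definition 1 and $\kappa_c$. Applying it with a large $q$, we may assume:

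$$\text{each of the two coordinates is injective on }\operatorname{supp}a. \tag{4}$$

We call the index $x$ of a term of $F$ a *site*. Distances are measured in the maximum norm, and $B_\rho=\{x:|x|_\infty\le\rho\}$. Put

$$\phi_x(h)=p(|Wh(x)|),\qquad \Phi(h;X)=\sum_{x\in X}\phi_x(h),\qquad o_x(h)=\max_{j\in T}|h(x+j)-h(x)|.$$

We omit $X$ when the sum runs over all sites. The function $d(t)=\min\{|t|,1\}$ is subadditive, and $d/2\le p\le d$ on $[0,\infty)$. By (2), $|Wh(x)|$ is comparable to $o_x(h)$, so

$$C^{-1}d(o_x(h))\le\phi_x(h)\le C\,d(o_x(h)). \tag{5}$$

Since $T$ contains a basis, we can fix $r$ with $T\cup\operatorname{supp}a\subset B_r$ such that

$$d\big(h(z)-h(z')\big)\le C\,\Phi(h;z+B_r)\quad\text{for nearest neighbors }z,z'. \tag{6}$$

### 2.2 Existence of Two Phases

In this subsection images are finitely supported functions on $\mathbb Z^2$. The operator $A$ is injective on them, because Laurent polynomials have no zero divisors.

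The first lemma says that localized data have localized minimizers. For continuous TV denoising, results of this kind follow from the study of level sets [6]. The coarea formula is not available here.

**Lemma 1** *Let $g_0$ be finitely supported and $\omega\in(0,1]$. There exist $R$ and $\epsilon_0>0$ with the following property. Let $g=sg_0+g'$, where $s\in[0,1]$ and $g'$ is finitely supported with $\|g'\|_1\le\epsilon_0$. Let $\omega_x\in[\omega,1]$ and $\chi_x\in(0,1]$ be weights, with $\chi_x=1$ on the supports of $g_0$ and $g'$. Then, for every $\rho$, each minimizer of*

$$\mathcal E(w)=\kappa\sum_x\Big(\tfrac12\chi_x\,Aw(x)^2-g(x)Aw(x)\Big)+\sum_x\omega_x\phi_x(w)$$

*among images supported in $B_\rho$ is supported in $B_{R-r}$.*

*Proof* Assume $\epsilon_0\le1$. The constants below depend only on $A,W,\kappa,g_0,\omega$. If $w$ is a minimizer, then $\mathcal E(w)\le0$, and so

$$\sum_x\chi_xAw(x)^2+\Phi(w)\le C. \tag{7}$$

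For $t>0$ let $v$ be $w$ clipped to $[-t,t]$. If $Ww(x)=0$, then $w$ is constant on $x+T$, so $Wv(x)=0$. Hence $\mathcal E$ is differentiable at $w$ in the direction $v$, and

$$\sum_{x:\,Ww(x)\ne0}\omega_x\,p'(|Ww(x)|)\frac{\langle Ww(x),Wv(x)\rangle}{|Ww(x)|}=\kappa\sum_x\big(g(x)-\chi_xAw(x)\big)Av(x). \tag{8}$$

We first bound the right side. If $Aw(x)Av(x)<0$, then $w$ takes both signs on $x+\operatorname{supp}a$. In that case $|Aw(x)|$ is at most the oscillation of $w$ on $x+B_r$, and (6) gives

$$\chi_x|Aw(x)|\le C\Phi(w;x+B_{2r})+\chi_xAw(x)^2.$$

Since $|Av|\le t$, it follows from (7) that the right side of (8) is at most $Ct$.

Every term on the left is nonnegative, by (2) and the monotonicity of clipping. Suppose that $|w(x)|\le t/2$ and $0<|Ww(x)|\le1/2$. For the index $j$ attaining $o_x(w)$, we have $|v(x+j)-v(x)|\ge\min\{o_x(w),t/2\}$. The term at $x$ is therefore at least $c\min\{o_x(w),t/2\}$.

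Consider a lattice line in the direction $t_i$ which meets $\{|w|>t/2\}$ and has no site with $|Ww|>1/2$. Follow it from $-\infty$ to its first pixel with $|w|>t/2$. The numbers $o_x(w)$ before that pixel add up to at least $t/2$. Thus the line contributes at least $ct/2$ to (8).

By (7), at most $C$ sites have $|Ww|>1/2$. Hence at most $C$ lines in each direction $t_1,t_2$ meet $\{|w|>t/2\}$. Letting $t\to0$ gives $|\operatorname{supp}w|\le C^2$.

Join two pixels of the support if their distance is at most $2r$. Let $w'$ be the restriction of $w$ to the clusters at distance more than $r$ from $\operatorname{supp}g_0$. Then $\mathcal E(w)=\mathcal E(w-w')+\mathcal E(w')$. Let $S\le\|w'\|_\infty$ be the maximum of $|Aw'|$ on $\operatorname{supp}g'$, with $S=0$ if $g'=0$. By (6),

$$\mathcal E(w')\ge\tfrac\kappa2S^2+c\,d(\|w'\|_\infty)-\kappa\epsilon_0S.$$

If $\epsilon_0<\min\{1/2,c/\kappa\}$, this is positive unless $w'=0$. So $w'=0$, and the support of $w$ lies within distance $r+2rC^2$ of $\operatorname{supp}g_0$. □

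For a given $R$, let $\mathcal U$ be the space of images supported in $B_{R-r}$. Put

$$Q=B_R,\qquad Q'=B_{R+2r},\qquad x_1=(R+1,0),$$

$$E(w)=\tfrac\kappa2\|Aw\|^2+\Phi(w),\qquad m(w)=\sum_xw(x).$$

For a data pattern $g$ supported in $Q'$ with $m(g)=0$, and for an integer $\ell$, define

$$G(y)=\min_{w\in\mathcal U}\big\{E(w)-\kappa\langle g,Aw\rangle+\kappa y\,m(w)\big\},\qquad U(y)=\tfrac\kappa2\ell^2y^2+G(y).$$

Up to the constant $\kappa\|g\|^2/2$, the number $U(y)$ is the least energy of an image $y+w$ in an $\ell\times\ell$ square with data $g$. We also write $g_\theta=g+\theta\mathbf 1_{\{x_1\}}$.

**Proposition 1** *For each $\omega\in(0,1]$ there exist $R\ge r$, $\epsilon_1\in(0,1)$ and $C_0$ such that, for every large $\ell$, there is a pattern $g$ as above with $\|g\|_1\le C_0$ and the following properties.*

(a) *$U\ge0$, and its smallest and largest zeros satisfy $-C_0\ell^{-2}\le y^-<y^+\le C_0\ell^{-2}$. Also $-C_0|y|\le G(y)\le0$ for $|y|\le1$.*

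(b) *For $|y|,|\theta|\le\epsilon_1$ and every finitely supported $w$,*

$$\kappa\sum_{Q'}\Big(\tfrac12(y+Aw)^2-g_\theta\,(y+Aw)\Big)+\Phi(w;Q)+\omega\Phi(w;Q^c)\ \ge\ \tfrac\kappa2|Q'|y^2+G(y)-\kappa\theta y.$$

(c) *$U$ is continuous and semialgebraic. The numbers $y^\pm$ and $g(x)$ are algebraic.*

*Proof* Let $\|w\|_W=\sum_x|Ww(x)|$. The discrete Sobolev inequality in the basis $t_1,t_2$ gives $\|w\|\le C\|w\|_W$.

*Data for which the flat image is a local, but not a global, minimizer.* Since $\kappa<\kappa_c$, there is a finitely supported $z$ with $\kappa\|Az\|^2<\|Wz\|^2$. Scale it so that $|Wz|\le1$. Then, for some $\eta\in(0,1/3)$,

$$E(z)=\|z\|_W+\tfrac12\big(\kappa\|Az\|^2-\|Wz\|^2\big)<(1-3\eta)\|z\|_W.$$

Let $\xi=Wz/|Wz|$, with $\xi=0$ where $Wz=0$. The range of $A^*$ is dense in the square summable images, because $\hat a\neq0$ almost everywhere. Finitely supported rational images with zero sum are also dense. We can therefore choose such an image $g_0$ with $\kappa A^*g_0$ so close to $(1-2\eta)W^*\xi$ that

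$$\kappa|\langle g_0,Aw\rangle|\le(1-\eta)\|w\|_W\ \text{ for all }w,\qquad \kappa\langle g_0,Az\rangle>E(z). \tag{9}$$

Take $R,\epsilon_0$ from Lemma 1, and enlarge $R$ so that $z,g_0\in\mathcal U$. On $\mathcal U$ we have $E(w)\ge c(\|w\|+\|w\|^2)$. Near $0$ we also have $E(w)\ge(1-\eta/2)\|w\|_W$.

Consider the ratio $E(w)/(\kappa\langle g_0,Aw\rangle)$ on the part of $\mathcal U$ where the denominator is positive. By (9), it exceeds one near $0$ and is below one at $z$. It tends to infinity with $\|w\|$. Thus it attains its minimum $s_0\in(0,1)$ at some $w_0\ne0$, and

$$E(w)\ge\kappa s_0\langle g_0,Aw\rangle\quad\text{on }\mathcal U,\ \text{ with equality at }0\text{ and }w_0. \tag{10}$$

*Separating the background levels.* The two minimizers in (10) may have the same sum, so we perturb the data. Choose a small rational $t\ne0$ with $t\,m(w_0)\le0$. We claim that

$$E(w)-\kappa s_0\langle g_0,Aw\rangle+\kappa t\,m(w)<0\quad\text{for some }w\in\mathcal U. \tag{11}$$

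If $m(w_0)\ne0$, take $w=w_0$. Otherwise let $v$ be the indicator of $\operatorname{supp}w_0$. Since $Wv=0$ wherever $Ww_0=0$, the function $E$ is differentiable at $w_0$ in the direction $v$. By (10), the expression in (11) vanishes at $w_0$ and has derivative $\kappa t\,m(v)\neq0$ in that direction. This proves the claim.

For $s\in[0,1]$ and $w\in\mathcal U$, set

$$V_s(w)=E(w)-\kappa s\langle g_0,Aw\rangle+\kappa t\,m(w)-\frac{\kappa}{2\ell^2}m(w)^2 .$$

If $|t|$ is small and $\ell$ is large, then $V_0\ge0$. Moreover, $V_s>0$ on a punctured neighborhood of $0$ and outside a ball, both independent of $s$ and $\ell$. By (11), $V_{s_0}$ takes negative values.

Since $V_s$ is affine in $s$, the number $s^*=\max\{s:V_s\ge0\}$ is less than $s_0$. Take points where $V_s<0$ and let $s\downarrow s^*$. By compactness we obtain $w^*\ne0$ with $V_{s^*}(w^*)=0$. If $m(w^*)=0$, then (10) would give $V_{s^*}(w^*)\ge(1-s^*/s_0)E(w^*)>0$. Hence $m(w^*)\ne0$.

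Define $g=s^*g_0-t\mathbf 1_Q+t|Q|\mathbf 1_{\{x_1\}}$. For $w\in\mathcal U$, the image $Aw$ is supported in $Q$ and has sum $m(w)$. Therefore

$$U(y)=\min_{w\in\mathcal U}\Big\{V_{s^*}(w)+\tfrac\kappa2\ell^2\big(y+m(w)/\ell^2\big)^2\Big\}.$$

So $U\ge0$, and its zeros are the numbers $-m(w)/\ell^2$ with $V_{s^*}(w)=0$. The images $0$ and $w^*$ give two different zeros. Also $G\le0$ and $G(0)=0$, and the minimizers defining $G(y)$ are bounded uniformly in $\ell$ and $|y|\le1$. This proves (a).

For (b), apply Lemma 1 to the data $g_\theta-y\mathbf 1_{Q'}$. This is allowed when $|t|$ and $\epsilon_1$ are small. Take $\omega_x=1$ on $Q$ and $\omega_x=\omega$ elsewhere. Take $\chi_x=1$ on $Q'$ and $\chi_x=\chi>0$ elsewhere.

On each box $B_\rho$ with $\rho\ge R$, a minimizer exists because $A$ is injective. It belongs to $\mathcal U$, so the minimum of $\mathcal E$ is $G(y)$. Letting $\chi\to0$ in $\mathcal E(w)\ge G(y)$ gives (b).

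Finally, $s^*$, $U$ and $y^\pm$ are defined by first order formulas over the reals with rational coefficients. Hence (c) follows from the Tarski–Seidenberg theorem [4] and the concavity of the finite function $G$. □

## 3 The Reduction

### 3.1 Construction of the Observed Image

Let $\ell$ be odd and large compared with $R$. Let $n\ge4$ be even, and put $N=2L\ell n$. Divide the torus into $\ell\times\ell$ *cells*. Within a cell we use coordinates centered at its middle pixel, so each cell has its own copies of $Q$ and $Q'$. The pixels of a cell outside $B_{R+r}$ form its *frame*.

Group the cells into $k=n^2$ *bricks* of $2L\times2L$ cells. For $0\le i,j<n$, the lower left cell of brick $(i,j)$ has index $(2Li+Lj,\,2Lj)$. The bricks form a wall. Away from the ends of the index range, two bricks touch exactly when their indices differ by

$$\pm(1,0),\qquad \pm(0,1)\qquad\text{or}\qquad \pm(1,-1). \tag{12}$$

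This is the adjacency of the triangular lattice.

For a large integer $M$, let $u^0$ be equal to $M\big((i\bmod2)+2(j\bmod 2)\big)$ on brick $(i,j)$. Touching bricks then have values at least $M$ apart. Choose a number $\theta_b\in[-\epsilon_1,\epsilon_1]$ for each brick $b$, and let $g^\sharp$ be equal to $g_{\theta_b}$ in each cell of $b$. The observed image is

$$f=Au^0+g^\sharp. \tag{13}$$

A site $x$ is *cut* if $x+T$ meets two bricks. Let $\Gamma$ be the set of cut sites. For $u=u^0+h$, put

$$\mathcal H(h)=\tfrac\kappa2\|Ah\|^2-\kappa\langle g^\sharp,Ah\rangle+\Phi(h;\Gamma^c),\qquad F_1=\tfrac\kappa2\|g^\sharp\|^2+\tfrac12|\Gamma|.$$

Let $\Gamma_0(u)$ be the set of cut sites with $|Wu(x)|<1$. Since $p=1/2$ on $[1,\infty)$,

$$F_1+\mathcal H(h)-\tfrac12|\Gamma_0(u)|\le F(u)\le F_1+\mathcal H(h). \tag{14}$$

The autocorrelation $\tilde a$ of $a$ is nonnegative and has sum one. Hence

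$$\Omega(v):=\|v\|^2-\|Av\|^2=\tfrac12\sum_{z,z'}\tilde a(z-z')\big(v(z)-v(z')\big)^2. \tag{15}$$

If $v=y_b$ on each brick $b$, then

$$\Omega(v)=\sum_{\{b,b'\}}J_{bb'}(y_b-y_{b'})^2,\qquad J_{bb'}=\langle A\mathbf 1_b,A\mathbf 1_{b'}\rangle.$$

By (4), $\tilde a$ is positive at a vector with two nonzero coordinates. So $cL\ell\le J_{bb'}\le CL\ell$ for touching bricks, while $J_{bb'}=0$ for other pairs. Define

$$\mathcal I(y)=-\frac\kappa2\sum_{\{b,b'\}}J_{bb'}(y_b-y_{b'})^2-4\kappa L^2\sum_b\theta_by_b .$$

Given $y\in\{y^-,y^+\}^k$, take $h=y_b+w$ in each cell of $b$, where $w$ attains $G(y_b)$. Since $U(y^\pm)=0$, we get $\mathcal H(h)=\mathcal I(y)$. Thus

$$\min F\le F_1+\mathcal I(y)\qquad\text{for all }y\in\{y^-,y^+\}^k. \tag{16}$$

### 3.2 Lower Bound for the Energy

We now show that no image does much better than (16). Fix an arbitrary $h$. For a cell $D$, let $\Psi_D$ be the sum of $\phi_x(h)$ over the uncut sites of $D\setminus Q$, and let $\Psi=\sum_D\Psi_D$. Write $D\sim D'$ for cells of the same brick which share a side.

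**Lemma 2** *There is $C_1\ge1$, depending only on $A$ and $W$, such that the following holds when $\ell$ is large compared with $R$. Each cell has a level $y_D\in\mathbb R$ and a finitely supported image $w_D$ with*

$$w_D=h-y_D\ \text{ on }B_{R+3r},\qquad \Phi(w_D;Q^c)\le C_1\Psi_D, \tag{17}$$

$$\ell\sum_{D\sim D'}d(y_D-y_{D'})\le C_1\Psi, \tag{18}$$

$$\sum_D\ \sum_{z\in\operatorname{frame}(D)}d\big(h(z)-y_D\big)\le C_1(\ell\Psi+k). \tag{19}$$

*Proof* Give each nearest neighbor edge $zz'$ the length $d(h(z)-h(z'))$. By (6), the edges in the annulus $\ell/8\le|z|_\infty\le\ell/4$ of $D$ have total length at most $C\Psi_D$. So the annulus contains a ring $\{\rho-2r\le|z|_\infty\le\rho+2r\}$ whose edges have total length at most $C\Psi_D/\ell$.

Let $y_D$ be the value of $h$ at one pixel of the ring. Then $d(h-y_D)\le C\Psi_D/\ell$ on the whole ring. Set $w_D=(h-y_D)\mathbf 1_{B_\rho}$. Only $O(\ell)$ stencils $x+T$ cross the boundary of $B_\rho$, and they lie in the ring. Now (5) gives (17).

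If $D\sim D'$, their rings are joined by at least $\ell/8$ disjoint parallel segments. Summing the triangle inequality over these segments gives (18).

For (19), first take a frame pixel at distance more than $2r$ from the other bricks. Join it to the ring of its cell by a coordinatewise monotone lattice path, within distance one of the ray from the center through that pixel. Each edge is used by $O(\ell)$ such paths. The sites supplied by (6) are uncut and lie outside the copies of $Q$. So these pixels contribute at most $C\ell\Psi$.

Next take a pixel $z$ within $2r$ of a side of its brick, say the top side, and more than $20r^2$ from the corners. Let $j^+,j^-\in T$ have the largest and the smallest second coordinate. The site $z-j^+$ is uncut, and its stencil links $z$ to the lower pixel $z-j^++j^-$.

After at most $2r$ such steps we reach a pixel of the first kind, in the same cell or an adjacent one. Each site and each endpoint is used $O(1)$ times. By (5) and (18), these pixels also contribute at most $C\ell\Psi$. The remaining pixels, near the corners, number $O(k)$. □

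We fix $\omega=1/(4C_1)$ in Proposition 1, which determines $R,\epsilon_1,C_0$. Fix a rational $\lambda>0$ with $\kappa\lambda|B_r|C_1\le1/4$, and put $\tau=\lambda/\ell$. For large $\ell$ we have $|y^\pm|<\tau\le\min\{\epsilon_1,1/2\}$.

Call $D$ *regular* if $|y_D|\le\tau$. Let $\hat y_D$ be $y_D$ clipped to $[-\tau,\tau]$, and let $\bar y_b$ be the mean of $\hat y_D$ over the cells of $b$. Let $\tilde U=U$ on $[-\tau,\tau]$ and $\tilde U=\kappa\lambda^2/8$ elsewhere. For a constant $K_0\ge2$, define

$$\mathcal N=\sum_{x:\,|Ah(x)|>K_0}Ah(x)^2,\qquad \mathcal X=\sum_D\tilde U(y_D)+\tfrac14\Psi+\tfrac\kappa8\mathcal N .$$

**Lemma 3** *If $K_0$ and $\ell$ are large enough, depending only on $A,W,\kappa$, then*

$$\mathcal H(h)\ge\mathcal I(\bar y)+\mathcal X-Ck.$$

*Proof* The constants in this proof do not depend on $\ell$. Let $O$ be the set of sites outside all copies of $Q'$. Then

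$$\mathcal H(h)=\sum_D\mathcal H_D+\frac\kappa2\sum_{O}(Ah)^2+\Psi,\qquad \mathcal H_D=\kappa\sum_{Q'}\Big(\tfrac12(Ah)^2-g^\sharp Ah\Big)+\Phi(h;Q).$$

Split $\mathcal N=\mathcal N_O+\sum_D\mathcal N_D$ in the same way.

*The centers of the cells.* For a cell $D$ of brick $b$, we claim that

$$\mathcal H_D+\tfrac14\Psi_D-\tfrac\kappa8\mathcal N_D\ \ge\ \begin{cases}\frac\kappa2|Q'|y_D^2+G(y_D)-\kappa\theta_by_D,& D\text{ regular},\\ -C\,d(y_D),&\text{otherwise.}\end{cases} \tag{20}$$

We always have $\mathcal H_D\ge\frac\kappa4\sum_{Q'}(Ah)^2-C$. This proves (20) when $\mathcal N_D>0$, provided $K_0$ is large. It also proves (20) when $|y_D|>\epsilon_1$. In the remaining case, apply Proposition 1(b) to $w_D$, and use (17) and Proposition 1(a).

*The remaining fidelity terms.* Let $H(t)=d(t)\min\{|t|,\tau\}$. Then $H(t)\le t^2$, with equality for $|t|\le\tau$, and $|H(t)-H(t')|\le2\tau\,d(t-t')$. Let $\bar h$ and $\hat h$ be equal to $y_D$ and $\hat y_D$, respectively, on each cell $D$. For $x\in O$, the value $Ah(x)$ involves only frame pixels. So (19) and the choice of $\lambda$ give

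$$\frac\kappa2\sum_O(Ah)^2\ge\frac\kappa2\sum_OH(A\bar h)+\frac\kappa8\mathcal N_O-\frac14\Psi-Ck. \tag{21}$$

If $x+B_r$ meets only regular cells, then $H(A\bar h(x))=A\hat h(x)^2$. In a cell $D$ which is not regular, the difference $H(A\bar h)-(A\hat h)^2$ equals $\tau d(y_D)-\tau^2\ge0$ at all sites of $O$ with $x+B_r\subset D$. There are at least $\ell^2/2$ such sites. At the $O(\ell)$ sites near the boundary of $D$, the difference is at least $-\tau^2$. Moreover,

$$\sum_O(A\hat h)^2=\sum_D(\ell^2-|Q'|)\hat y_D^2-\Omega(\hat h).$$

For large $\ell$ it follows that

$$\sum_OH(A\bar h)\ge\sum_{D\text{ regular}}(\ell^2-|Q'|)y_D^2+\sum_{D\text{ not regular}}\frac{\lambda\ell}2d(y_D)-\Omega(\hat h). \tag{22}$$

Combine (20)–(22). A regular cell contributes $U(y_D)-\kappa\theta_by_D$. Any other cell contributes at least $(\kappa\lambda\ell/4-C)\,d(y_D)$, which exceeds $\kappa\lambda^2/8-\kappa\theta_b\hat y_D$ for large $\ell$. Hence

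$$\mathcal H(h)\ge\mathcal X+\tfrac14\Psi-\tfrac\kappa2\Omega(\hat h)-4\kappa L^2\sum_b\theta_b\bar y_b-Ck. \tag{23}$$

*From cells to bricks.* Let $\Sigma_b$ be the sum of $|\hat y_D-\hat y_{D'}|$ over the pairs $D\sim D'$ in $b$. The Poincaré inequality on a square grid gives $\sum_{D\subset b}|\hat y_D-\bar y_b|\le CL\Sigma_b$. Comparing each boundary cell of $b$ with the mean of its row or column, we find that the same sum over the boundary cells alone is at most $C\Sigma_b$.

All these levels lie in $[-\tau,\tau]$. So (15) and (18) give

$$\Big|\Omega(\hat h)-\Omega\Big(\sum_b\bar y_b\mathbf 1_b\Big)\Big|\le C\tau\ell\sum_b\Sigma_b\le C\tau\Psi.$$

For large $\ell$, this error is absorbed by the term $\Psi/4$ in (23). □

We now fix $K_0$ and $\ell$. From here on constants may depend on them, but never on $L$, $n$ or $h$.

It remains to control $\Gamma_0(u)$. If $\hat a$ has zeros, a large change of $u$ can be invisible in $Au$, so the fidelity term alone does not keep the edges saturated. The next lemma shows that a fixed height $M$ is nevertheless enough.

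**Lemma 4** *There is $M$, depending only on $A,W,\kappa$, such that $|\Gamma_0(u)|\le\mathcal X+k$ for all large $L$ and all $u$.*

*Proof* Suppose that a cell is regular, that $|h-y_D|<1$ on its frame, and that $|Ah|\le K_0$ on its copy of $Q'$. Then $|A(h\mathbf 1_{B_{R+r}})|\le K_0+2$. By injectivity of $A$, we get $|h|\le K_1$ on the whole cell, for a constant $K_1$. By (19), all but $C(\mathcal X+k)$ cells satisfy these three conditions. Thus

$$|\{z:|h(z)|>K_1\}|\le C(\mathcal X+k). \tag{24}$$

Let $x\in\Gamma_0(u)$. It lies within $r$ of a side of a brick, and we assign it to one such side. Suppose the side is vertical; the other case is symmetric. Since $|Wu^0(x)|\ge cM$, for large $M$ some pixel $z^0\in x+T$ satisfies $|h(z^0)|\ge c'M$.

By (4), a unique $j^*\in\operatorname{supp}a$ has the smallest first coordinate. Put $a_*=a(j^*)/2$. At any pixel $z$, the definition of $A$ shows that

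$$|Ah(z-j^*)|\ge a_*|h(z)|\qquad\text{or}\qquad|h(z+j-j^*)|\ge a_*|h(z)|\ \text{ for some }j\in\operatorname{supp}a\setminus\{j^*\}.$$

Start from $z^0$. Stop in the first case, and otherwise move to $z+j-j^*$. Each step has length at most $2r$ and increases the first coordinate by at least one. Allow $n_1$ steps, and take $M$ so large that $c'Ma_*^{n_1+1}\ge\sqrt M>\max\{K_0,K_1\}$.

If the path stops, there is a site with $|Ah|\ge\sqrt M$ within distance $Cn_1$ of $x$. The number of such $x$ is at most $Cn_1^2\mathcal N/M$.

Otherwise the path visits pixels $z^1,\dots,z^{n_1}$, all with $|h|>K_1$. Let $x$ send the charge $1/i$ to $z^i$ for $4r\le i\le n_1$. It sends at least $\log(n_1/4r)$ in total.

The distance from $z^i$ to the line containing the side is comparable to $i$. Hence a pixel at distance $t$ from that line is charged by $O(t)$ sites assigned to the side, and receives $O(1/t)$ from each. If $L$ is large compared with $n_1$, only $O(1)$ sides are within reach of a pixel. So every pixel receives a total charge $O(1)$.

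Together with (24), this yields

$$|\Gamma_0(u)|\le C\Big(\frac{n_1^2}{M}+\frac1{\log(n_1/4r)}\Big)(\mathcal X+k).$$

Choose first $n_1$ and then $M$ large. □

Fix this $M$. Put $\Delta=y^+-y^-$. Let $J_*$ be half of the smallest $J_{bb'}$ over touching bricks, and let $\Lambda=\kappa\Delta^2J_*$. Thus $cL\le\Lambda\le CL$. Given weights $\nu_b\in[-2,2]$, choose

$$\theta_b=\frac{\Delta}{4L^2}\Big(J_*\nu_b-\frac12\sum_{b'\ne b}J_{bb'}\Big)=O(1/L),$$

and define the multilinear function

$$\Pi(\sigma)=\sum_{\{b,b'\}}\frac{J_{bb'}}{J_*}\sigma_b\sigma_{b'}-\sum_b\nu_b\sigma_b,\qquad\sigma\in[0,1]^k.$$

To read the phase of brick $b$ from an image $u$, clip $u-u^0$ to $[-\tau,\tau]$ and average it over the frame pixels of $b$. Write the result as $y^-+\Delta s_b(u)$. The frames cover at least half of each brick, so

$$\|s(u)-s(\tilde u)\|_1\le\frac{2k}{\Delta}\cdot\frac{\|u-\tilde u\|}N. \tag{25}$$

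**Proposition 2** *There are $C$ and $\gamma\ge1$, depending only on $A,W,\kappa$, with the following property for all large $L$. If $F(u)\le\min F+k$, then some $\sigma\in[0,1]^k$ satisfies*

$$\Pi(\sigma)-\min\Pi+\|\sigma-s(u)\|_1\le CkL^{-1/\gamma}.$$

*Proof* Expanding $\mathcal I$ gives, with a constant $\mathcal I_0$,

$$\mathcal I(y^-\mathbf 1+\Delta\sigma)=\mathcal I_0+\Lambda\Pi(\sigma)+\frac{\kappa\Delta^2}2\sum_b\sigma_b(1-\sigma_b)\sum_{b'\ne b}J_{bb'}. \tag{26}$$

A multilinear function attains its minimum at a vertex of the cube. So (16) gives

$$\min F\le F_1+\mathcal I_0+\Lambda\min\Pi. \tag{27}$$

Let $I=[y^-,y^+]$. The function $U$ is continuous, semialgebraic and nonnegative, and its zeros lie in $I$. By the Łojasiewicz inequality [4, Sect. 2.6], there are $c>0$ and an integer $\gamma\ge1$ with $U(y)\ge c\operatorname{dist}(y,I)^\gamma$ on $[-\tau,\tau]$. Put $e_b=\operatorname{dist}(\bar y_b,I)\le1$. Jensen's inequality gives

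$$\mathcal X\ge cL^2\sum_be_b^\gamma+\Psi/4.$$

Define $\sigma_b$ so that $y^-+\Delta\sigma_b$ is the point of $I$ nearest to $\bar y_b$. The function $\mathcal I$ is $CL$-Lipschitz in each coordinate on $[-\tau,\tau]^k$. Thus (26) and (19) give

$$\mathcal I(\bar y)\ge\mathcal I_0+\Lambda\Pi(\sigma)-CL\sum_be_b,\qquad \Lambda\|\sigma-s(u)\|_1\le CL\sum_be_b+C(\Psi+k)/L.$$

By (14) and Lemmas 3 and 4, $F(u)\ge F_1+\mathcal I(\bar y)+\mathcal X/2-Ck$. For large $L$ we obtain

$$F(u)\ge F_1+\mathcal I_0+\Lambda\big(\Pi(\sigma)+\|\sigma-s(u)\|_1\big)+\sum_b\big(cL^2e_b^\gamma-CLe_b\big)-Ck.$$

A term of the last sum can be negative only if $e_b=O(L^{-1/\gamma})$. So the sum is at least $-CkL^{1-1/\gamma}$. Compare with (27) and divide by $\Lambda$. □

### 3.3 Hardness of the Model

Let $\operatorname{ind}(\mathcal G)$ denote the independence number of a graph. We need a standard kind of lattice embedding.

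**Lemma 5** *It is NP-hard to compute $\operatorname{ind}(\mathcal G)$ for finite induced subgraphs of the lattice (12), with coordinates given in unary.*

*Proof* The problem is NP-hard for planar graphs of maximum degree three [9]. Such a graph has a subdivision in a square grid of polynomial size, computable in polynomial time [16]. Contracting one class of parallel edges of the honeycomb gives the square grid. Since the degrees are at most three, the drawing lifts to a subdivision in the honeycomb.

Place the honeycomb in the triangular lattice and dilate it by $20$. Its edges become straight paths meeting at $120^\circ$. The subdivision is now induced, and each original edge is a path of even length.

On each such path, go to the middle of one straight piece. Up to a lattice symmetry, replace

$$(0,0),(1,0),(2,0),(3,0)\qquad\text{by}\qquad(0,0),(0,1),(1,1),(2,1),(3,0).$$

The subgraph stays induced and all path lengths become odd. Replacing an edge by a path of length $2i+1$ raises the independence number by exactly $i$. □

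We can now finish the proof of the theorem.

*Proof (of Theorem 1(ii))* Let $\mathcal G$ be as in Lemma 5, contained in a box of side $n_{\mathcal G}$. Let $v_0$ be its lexicographically largest vertex. It suffices to decide whether $\operatorname{ind}(\mathcal G-v_0)=\operatorname{ind}(\mathcal G)$, since deleting the vertices one at a time then determines $\operatorname{ind}(\mathcal G)$.

*Amplifying the answer.* The only neighbor of $v_1=v_0+(1,0)$ in $\mathcal G$ is $v_0$. Continue to the right of $v_1$ with an induced path $v_1,\dots,v_{2q}$ which winds through a box of side $O(n_{\mathcal G})$, with $q\ge n_{\mathcal G}^2$. For example, run back and forth along every third row and shortcut the corners.

Give $v_{2q-1}$ the weight $3/2$, and give all other vertices the weight one. Call the resulting graph $\mathcal G^+$. An independent set has at most $q$ vertices on the path. If it has $q$ of them, including $v_{2q-1}$, they are exactly the odd ones. If it has $q$ of them and omits $v_1$, they are exactly the even ones. So there are two cases.

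- If $\operatorname{ind}(\mathcal G-v_0)=\operatorname{ind}(\mathcal G)$, the largest weight of an independent set is $\operatorname{ind}(\mathcal G)+q+1/2$. Every optimal set uses the odd vertices of the path.
- Otherwise the largest weight is $\operatorname{ind}(\mathcal G)+q$. Every optimal set contains $v_0$ and uses the even vertices.

Put $S_*=1$ in the first case and $S_*=-1$ in the second.

*The image.* The graph $\mathcal G^+$ fits, with an empty margin, in a block of even side $n_0=O(n_{\mathcal G})$. Let $n$ be a multiple of $n_0$. Place $k_0=k/n_0^2$ mutually nonadjacent copies of $\mathcal G^+$ in the wall. Let $\nu_b$ be the vertex weight on these copies, and let $\nu_b=-1$ on all other bricks.

Take $L=(C_2n_0^2)^\gamma$ with a large integer constant $C_2$. Then take $n$ polynomially large, so that $N^{2-\varepsilon}+1\le k$. This is possible because $N=2L\ell n$ and $k=n^2$.

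The entries of (13) are bounded by a constant depending only on $A,W,\kappa$. Adding the same constant to $f$ and $u^0$ puts them in $[0,K]$. By Proposition 1(c), they are rational combinations of finitely many fixed algebraic numbers. So they can be rounded in polynomial time to accuracy $N^{-3}$, with $O(\log N)$ bits each.

The function $\sqrt{F(u)}$ is $\sqrt{\kappa/2}$-Lipschitz in $f$. Rounding therefore changes energies of size $O(N^2)$ by $O(1/N)$. Hence, if $u,\tilde u$ satisfy (3) for the rounded data, then $F(u)\le\min F+k$ for the exact data. Let $\sigma$ be given by Proposition 2.

*Reading the answer.* Define the linear statistic

$$S(\sigma)=\frac1{qk_0}\sum_{\text{copies}}\ \sum_{i=1}^q\big(\sigma_{v_{2i-1}}-\sigma_{v_{2i}}\big).$$

Consider first a binary vector $\sigma'$. If it selects two touching bricks, removing one lowers $\Pi$ by at least $2-3/2$. Weights of independent sets are multiples of $1/2$, and bricks outside the copies can only increase $\Pi$. Thus $\Pi(\sigma')-\min\Pi$ is at least half the number of copies on which $\sigma'$ is not an optimal independent set. Consequently

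$$|S(\sigma')-S_*|\le\frac4{k_0}\big(\Pi(\sigma')-\min\Pi\big).$$

Round the coordinates of $\sigma$ independently and take expectations. By multilinearity, the same inequality holds for $\sigma$. Since $k/(qk_0)=n_0^2/q=O(1)$, Proposition 2 and (25) give

$$|S(s(\tilde u))-S_*|\le Cn_0^2L^{-1/\gamma}+C\delta=C/C_2+C\delta.$$

Here $C$ depends only on $A,W,\kappa$. Choose $C_2$ and $\delta$ so that the right side is less than $1/2$. Then the sign of $S(s(\tilde u))$, which is computable from $\tilde u$ in polynomial time, decides between the two cases. □

## 4 Examples

**Example 1** Let $A$ average $q\ge2$ consecutive pixels along a lattice direction, or all pixels of a rectangle with more than one pixel. Then $\hat a$ has a zero and $\kappa_c=\infty$. Theorem 1(ii) applies for all positive rational $\mu,\alpha,\beta$. For $W=\nabla$, model (1) tends to the convex TV model as $\beta\to\infty$, yet it is hard for every finite rational $\beta$.

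**Example 2** Let $W=\nabla$, and let $a$ be the tensor square of $(t,1-2t,t)$, with rational $0<t<1/4$. Then

$$|\hat W(\zeta)|^2=4\sum_{i=1}^2\sin^2\frac{\zeta_i}2,\qquad \hat a(\zeta)=\prod_{i=1}^2\Big(1-4t\sin^2\frac{\zeta_i}2\Big).$$

The ratio is largest at $(\pi,\pi)$, so $\kappa_c=8(1-4t)^{-4}$. For $t=1/8$, the model is solvable in polynomial time when $\mu\beta\ge128$, and hard to approximate when $\mu\beta<128$.

**Example 3** Let $W$ consist of the high-pass channels of the one-level undecimated tensor product Haar or piecewise linear framelet, with low-pass filter $b$. The outer products of all the filters add up to the diagonal matrix with entries $b(j)$. Hence

$$|Wu(x)|^2=\frac12\sum_{j,j'}b(j)b(j')\big(u(x+j)-u(x+j')\big)^2.$$

So $W$ is admissible, and $|\hat W|^2=1-|\hat b|^2$. For the kernel of Example 2 the threshold is $(1-4t)^{-4}$.

## 5 Conclusion

For every blur and transform in Definition 1, the MCP model is either convex or NP-hard to approximate, and a Fourier formula separates the two cases. The hardness concerns the restored image itself and occurs with bounded gray levels. Unless P = NP, a polynomial-time guarantee of reaching the global minimizer below the threshold must therefore use assumptions on the observed image.

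The result is a worst-case statement, and we have not estimated $K$ or $\delta$. The reduction uses the blur to couple neighboring regions, so it does not cover $A=I$. It also does not treat kernels with negative entries.
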